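# Exact and best possible convex models for index tracking with practical constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tracking error of a buy-and-hold portfolio is a nonconvex function of its holdings. Li, Yang, Zhu and Li approximated it by a convex function and proved an error bound of order $T\epsilon$, where $T$ is the number of periods and $\epsilon$ is the approximate tracking error. For long-only portfolios, we show that the mean square problem needs no approximation when its optimal root mean square error is below an explicit threshold. In that range an increasing function of the true error is convex, which gives an exact mixed-integer convex model. The threshold is $\pi/(2T)$ for logarithmic returns and has an index-dependent analogue for simple returns. The constant $\pi/2$ is best possible for long windows. For both the mean absolute and the mean square error, we also give a mixed-integer linear or quadratic model whose error is $O(T\epsilon^2)$ when $T\epsilon$ is small and the gross index returns are bounded away from zero. Finally, for the mean absolute error of logarithmic returns, we find the best bound, uniform in $T$, that a quasiconvex approximation can have.

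## 1. Introduction

A passive fund tries to reproduce the return of a market index. Holding every constituent is expensive, so the manager usually chooses a few assets, subject to limits on positions and transaction costs. If the chosen units are then held without trading, the portfolio weights drift with prices. The tracking error is therefore nonconvex in the holdings, even after the assets have been selected.

Beasley, Meade and Chang [2] treated this nonconvex objective, with logarithmic returns, by an evolutionary heuristic. Most later models change the objective. The models of [10, 11] evaluate returns with fixed weights, [3] matches regression coefficients, and [7, 12] track index values. We refer to [5] for a recent survey.

Li, Yang, Zhu and Li [8] kept the buy-and-hold objective, with simple returns, and proved that a convex approximation to it is valid. Let $E_1$ and $E_2$ be the true mean absolute and root mean square errors, and let $\epsilon_1$ be the corresponding approximate error. Their Proposition 1, in the form obtained in its proof, is

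$$
E_1\le \epsilon_1+C(T)A(T\epsilon_1+\epsilon_2),\qquad
E_2^2\le 2\epsilon_1^2+2C(T)^2A^2(T\epsilon_1+\epsilon_2)^2. \tag{1}
$$

Here $A$ bounds the absolute portfolio returns, $C(T)$ bounds the ratio of the largest to the smallest index value, and $\epsilon_2$ measures the unused transaction cost budget. Their Proposition 2 is a converse without a rate. We know of no later improvement of (1). Remark 1 below shows that the term of order $AT\epsilon_1$ is unavoidable for their model, so a bound of better order needs a different model.

We obtain three improvements for long-only portfolios.

1. **For the mean square error, the approximation error can be made zero below an explicit threshold** (Proposition 1). The threshold is asymptotically sharp (Proposition 2). This is our main result.
2. For both measurements, a model of the same type as in [8] satisfies $|E_\alpha-\hat E_\alpha|\le TE_\alpha\hat E_\alpha/(2R_*)$ for every portfolio, where $R_*$ is the smallest gross index return (Proposition 3). The constants $A$, $C(T)$ and $\epsilon_2$ disappear. For $\alpha=1$, the coefficient is asymptotically optimal in the worst case among all quasiconvex approximations (Proposition 4).
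3. For the mean absolute error of logarithmic returns, a second-order cone model attains the best bound that is uniform in $T$, at every error level (Proposition 5).

The closest general result to Proposition 1 is Polyak's principle [9]: a map between Hilbert spaces with a Lipschitz derivative, surjective at a point, sends small balls around that point to convex sets. It already implies that sufficiently low sublevel sets of the mean square error are convex. Criteria for convexity of connected sublevel sets are given in [13]. Our contribution is the sharp radius, together with an explicit convex objective valid up to that radius. Convexification by an increasing transformation is a classical idea [1], and our change of variables is that of Charnes and Cooper [4].

Section 2 formulates the models and Section 3 proves the results. Section 4 draws consequences for hybrid methods, Section 5 compares the threshold with reported data, and Section 6 concludes.

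## 2. Problem formulation

### 2.1. Preliminary

Let $S_i(t)>0$ be the price of asset $i=1,\dots,N$ and $I(t)>0$ the index value at time $t=0,\dots,T$. A portfolio is a nonzero vector $c\ge0$ of units held. Its value is $v(t)=\sum_i c_iS_i(t)$. For $t=0,\dots,T-1$, let $r_P(t)=v(t+1)/v(t)-1$ and $r_I(t)=I(t+1)/I(t)-1$. Sums over $t$ run over this range. Put

$$
R_t=1+r_I(t),\qquad R_*=\min_tR_t,\qquad \Lambda=\Big(\sum_tR_t^{-2}\Big)^{1/2}.
$$

The *path* of a portfolio is $x_t=v(t)/I(t)$. It is positive and linear in $c$. Any finite family of positive paths is realized by the assets of some market with the given index. The differences between portfolio and index returns, logarithmic and simple, are

$$
d_t=\log\frac{x_{t+1}}{x_t},\qquad
a_t=r_P(t)-r_I(t)=R_t\frac{x_{t+1}-x_t}{x_t}=R_t(e^{d_t}-1). \tag{2}
$$

Let $\ell=(x_0+x_T)/2$. We call a portfolio or path *normalized* if $\ell=1$. A function is *quasiconvex* if its sublevel sets are convex.

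### 2.2. Practical constraints

We use the constraints of [8]. Let $C>0$ be the capital, $\bar c$ the old portfolio, $f_i^b,f_i^s\ge0$ the cost rates, $0\le\gamma<1$ the cost limit, and $0\le\underline\delta_i\le\delta_i\le1$ the position limits. We require

$$
\begin{aligned}
&\sum_i c_iS_i(T)+\sum_iG_i=C,\qquad \sum_iG_i\le\gamma C,\\
&G_i\ge f_i^b(c_i-\bar c_i)S_i(T),\qquad G_i\ge f_i^s(\bar c_i-c_i)S_i(T),\\
&\underline\delta_iz_iC\le c_iS_i(T)\le\delta_iz_iC,\qquad \sum_iz_i=K,\qquad z_i\in\{0,1\}.
\end{aligned}\tag{3}
$$

The feasible set is compact, and we assume that it is nonempty.

### 2.3. Objective function and approximation

For $\alpha=1,2$, the true tracking errors for simple and logarithmic returns are

$$
E_\alpha=\Big(\frac1T\sum_t|a_t|^\alpha\Big)^{1/\alpha},\qquad
L_\alpha=\Big(\frac1T\sum_t|d_t|^\alpha\Big)^{1/\alpha}.
$$

Up to constant factors, these are the objectives of [8] and [2]. The approximation $\bar E_\alpha$ of [8] replaces $r_P(t)$ by $(v(t+1)-v(t))/\bar v(t)$, where $\bar v(t)=(1-\gamma)CI(t)/I(T)$. We freeze the denominator in (2) instead:

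$$
\hat a_t=\frac{R_t(x_{t+1}-x_t)}{\ell},\qquad
\hat E_\alpha=\Big(\frac1T\sum_t|\hat a_t|^\alpha\Big)^{1/\alpha}. \tag{4}
$$

The functions $E_\alpha$, $L_\alpha$ and $\hat E_\alpha$ are invariant under positive scaling of $c$. On normalized portfolios, $\hat a_t$ is linear.

For the exact model we distinguish two cases.

* In the *logarithmic case*, $F=TL_2^2$ and $q=\pi/(2\sqrt T)$.
* In the *simple case*, $F=TE_2^2$ and $q$ is the root in $(0,R_*/2)$ of

$$
q\sqrt{\frac{R_*-q}{R_*-2q}}\left(\Lambda+\frac{2q}{R_*(R_*-2q)}\right)=\frac\pi2. \tag{5}
$$

The left side of (5) increases from $0$ to $\infty$, so the root is unique. In both cases define

$$
H=\begin{cases}-\log(1-F/q^2),&F<q^2,\\ +\infty,&F\ge q^2.\end{cases} \tag{6}
$$

### 2.4. Optimization problem

Put $\tau=1/\ell$, $y=\tau c$ and $g=\tau G$. Since $v(T)\ge(1-\gamma)C$, we have $\tau\le\bar\tau:=2I(T)/((1-\gamma)C)$. Then (3) becomes the mixed-integer linear system

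$$
\begin{aligned}
&\ell(y)=1,\quad 0\le\tau\le\bar\tau,\quad \sum_iy_iS_i(T)+\sum_ig_i=\tau C,\quad \sum_ig_i\le\gamma\tau C,\\
&g_i\ge f_i^b(y_i-\tau\bar c_i)S_i(T),\qquad g_i\ge f_i^s(\tau\bar c_i-y_i)S_i(T),\\
&\underline\delta_iC\big(\tau-\bar\tau(1-z_i)\big)\le y_iS_i(T)\le\delta_iC\tau,\\
&0\le y_iS_i(T)\le\delta_iC\bar\tau z_i,\qquad \sum_iz_i=K,\qquad z_i\in\{0,1\}.
\end{aligned}\tag{7}
$$

Conversely, (7) forces $\tau>0$, because $\tau=0$ would give $y=0$. Considering $z_i=0$ and $z_i=1$ separately shows that $(y/\tau,g/\tau,z)$ satisfies (3). Our models are

$$
(P_\alpha)\quad\min\{\hat E_\alpha(y)^\alpha:\ (7)\},\qquad\qquad
(P_{\rm ex})\quad\min\{H(y):\ (7)\}.
$$

Problem $(P_1)$ is a mixed-integer linear program after the usual treatment of absolute values, and $(P_2)$ is a mixed-integer convex quadratic program. All three models have the same binary variables as those of [8].

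## 3. Validity of the approximation

### 3.1. An exact model for the mean square error

We use Wirtinger's inequality in the following form, which follows from the cosine expansion. If $\varphi$ is continuous and piecewise $C^1$ on $[0,M]$, with mean $m$, then

$$
\int_0^M(\varphi-m)^2\le\frac{M^2}{\pi^2}\int_0^M(\varphi')^2.
$$

The key step is to apply it after a change of time that depends on the direction of differentiation.

**Lemma 1.** *Let $F=\sum_tf_t(d_t)$ with $f_t\in C^2$. Let $x$ be a normalized positive path at which every $f_t''=f_t''(d_t)$ is positive, and put*

$$
P=\sum_t\frac{(f_t')^2}{f_t''},\qquad Q=\sum_t\frac1{f_t''}.
$$

*If $D>0$ and $\frac2\pi\sqrt{PQ}+\frac13DQ\le1$, then the derivatives of $F$ at $x$ along any line in the plane $\ell=1$ satisfy $F''+(F')^2/D\ge0$.*

**Proof.** Write the line as $x_t(1+\eta h_t)$, $\eta\in\mathbb R$, where $x_0h_0+x_Th_T=0$. Put $k_t=h_{t+1}-h_t$ and $\bar h_t=(h_t+h_{t+1})/2$. At $\eta=0$, the first two derivatives of $d_t$ are $k_t$ and $-2k_t\bar h_t$. Hence

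$$
F'=\sum_tf_t'k_t,\qquad F''=M-2\sum_tf_t'k_t\bar h_t, \tag{8}
$$

where $\mu_t=f_t''k_t^2$ and $M=\sum_t\mu_t$. If $M=0$, both derivatives vanish. Suppose $M>0$.

Divide $[0,M]$ into consecutive intervals of lengths $\mu_0,\dots,\mu_{T-1}$. Let $\varphi$ pass linearly from $h_t$ to $h_{t+1}$ on interval $t$. This defines a continuous function, since $\mu_t=0$ implies $k_t=0$. Moreover,

$$
\int_0^M(\varphi')^2=\sum_{\mu_t>0}\frac{k_t^2}{\mu_t}\le Q.
$$

Let $m$ be the mean of $\varphi$. Its mean on interval $t$ is $\bar h_t$, so Jensen's and Wirtinger's inequalities give $\sum_t\mu_t(\bar h_t-m)^2\le M^2Q/\pi^2$. By the Cauchy–Schwarz inequality,

$$
\Big|\sum_tf_t'k_t(\bar h_t-m)\Big|\le\frac M\pi\sqrt{PQ}.
$$

Since $x_0h_0+x_Th_T=0$, the function $\varphi$ vanishes at some $\xi\in[0,M]$. Thus

$$
Mm=\int_\xi^M(M-s)\varphi'(s)\,ds-\int_0^\xi s\varphi'(s)\,ds,
$$

and $M^2m^2\le\frac13\big(\xi^3+(M-\xi)^3\big)Q\le\frac13M^3Q$. Substituting these estimates in (8), we obtain

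$$
F''\ge\Big(1-\frac2\pi\sqrt{PQ}\Big)M-2\sqrt{MQ/3}\,|F'|.
$$

Finally, $(F')^2/D-2\sqrt{MQ/3}\,|F'|\ge-DMQ/3$, and the lemma follows. $\square$

**Proposition 1.** *In both the simple and the logarithmic case, for every $T\ge1$ and every market, $H$ is convex on the set of all normalized portfolios. In the simple case,*

$$
\frac{\pi}{2\Lambda+8/R_*}\le q<\frac{\pi}{2\Lambda}. \tag{9}
$$

**Proof.** Paths depend linearly on portfolios, so it suffices to work with normalized positive paths. Let $\Omega$ be the set of those with $F<q^2$.

*Step 1.* We show that every $f_t''$ is positive on $\Omega$, and that

$$
PQ\le\frac{\pi^2F}{4q^2},\qquad Q\le\frac{\pi^2}{8q^2}. \tag{10}
$$

In the logarithmic case $f_t(d)=d^2$. Then $P=2F$ and $Q=T/2$, so both relations are equalities.

In the simple case $f_t(d)=R_t^2(e^d-1)^2$, and

$$
f_t'=2a_t(R_t+a_t),\qquad f_t''=2(R_t+a_t)(R_t+2a_t).
$$

On $\Omega$ we have $|a_t|<q<R_*/2$, so $f_t''>0$. Put

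$$
\omega=\frac{R_*-q}{R_*-2q}\ge1,\qquad B=\Lambda+\frac{2q}{R_*(R_*-2q)}.
$$

Then

$$
P=2\sum_ta_t^2\,\frac{R_t+a_t}{R_t+2a_t}\le2\omega F.
$$

Also,

$$
\sqrt{\frac{2}{f_t''}}\le\frac1{R_t-2|a_t|}\le\frac1{R_t}+\frac{2|a_t|}{R_*(R_*-2q)}.
$$

Minkowski's inequality gives $\sqrt{2Q}\le B$. Equation (5) says $q^2\omega B^2=\pi^2/4$, and (10) follows.

*Step 2.* At a point of $\Omega$, let $\theta=\sqrt F/q<1$ and $D=q^2-F$. By (10),

$$
\frac2\pi\sqrt{PQ}+\frac{DQ}3\le\theta+\frac{\pi^2}{24}(1-\theta^2)\le\theta+\frac{\pi^2}{12}(1-\theta)\le1.
$$

Lemma 1 gives $H''=\big(F''+(F')^2/D\big)/D\ge0$. Hence $H$ is convex on every segment contained in $\Omega$.

*Step 3.* We show that $\Omega$ is convex by a standard continuation argument. In the simple case, $x\mapsto(a_t)$ is a homeomorphism from the normalized positive paths onto $\prod_t(-R_t,\infty)$. In the logarithmic case, $x\mapsto(d_t)$ is a homeomorphism onto $\mathbb R^T$. In either case $\Omega$ corresponds to the open ball of radius $q$, so it is path connected.

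Join two given points of $\Omega$ by a curve $\chi:[0,1]\to\Omega$. Let $F_{\max}<q^2$ be the maximum of $F$ on the curve. The set

$$
\mathcal S=\{s\in[0,1]:[\chi(0),\chi(s)]\subset\Omega\}
$$

contains $0$ and is relatively open. For $s\in\mathcal S$, Step 2 gives $F\le F_{\max}$ on the whole segment. This inequality passes to limits in $s$, because $F$ is continuous on all positive paths. Hence $\mathcal S$ is closed, and $1\in\mathcal S$. Thus $\Omega$ is convex, and so is $H$.

*Step 4.* The upper bound in (9) is immediate from (5). For the lower bound put $n=\Lambda R_*\ge1$ and $\zeta=\pi/(2n+8)\le\pi/10$. In this range, $(1-\zeta)^3\le1-2\zeta$ and $2\zeta/(1-2\zeta)<2$. Therefore the left side of (5), evaluated at $R_*\zeta$, is at most

$$
\frac{\zeta(n+2)}{1-\zeta}=\frac{\pi(n+2)}{2n+8-\pi}<\frac\pi2.
$$

Hence $q>R_*\zeta$. $\square$

Since $H$ is a strictly increasing function of $F$ below $q^2$, we obtain the following.

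**Corollary 1.** *Suppose that some portfolio satisfying (3) has $E_2<q/\sqrt T$. Then the optimal solutions of the mixed-integer convex program $(P_{\rm ex})$ correspond, through $c=y/\tau$, exactly to the minimizers of $E_2$ subject to (3). If $H^*$ is its optimal value, then*

$$
\min E_2=q\sqrt{(1-e^{-H^*})/T}.
$$

*In the logarithmic case the same holds for $L_2$, provided some feasible portfolio has $L_2<\pi/(2T)$.*

The next result shows that $\pi/2$ cannot be increased. Note that $\Lambda R_*\to\infty$ whenever $T\to\infty$ and the $R_t$ stay in a fixed compact subset of $(0,\infty)$. By (9), $\Lambda q\to\pi/2$ in that limit.

**Proposition 2.** *Let $s>\pi/2$. In the simple case, for every index with $\Lambda R_*$ sufficiently large in terms of $s$, there are two assets with paths $x^-,x^+$ such that*

$$
\max\{F(x^-),F(x^+)\}<F\big(\tfrac12(x^-+x^+)\big)<s^2/\Lambda^2.
$$

*In this market, no quasiconvex function of the normalized portfolio agrees with a strictly increasing function of $F$ throughout $\{F<s^2/\Lambda^2\}$. In the logarithmic case the same holds for large $T$, with $\sqrt T$ in place of $\Lambda$.*

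**Proof.** For smooth positive $Y$ on $[0,1]$, put $J(Y)=\int_0^1(Y'/Y)^2$. Fix $s_0\in(\pi/2,s)$. For $\delta>0$, let

$$
\rho(u)=\frac{2\sin^2\pi u+\delta}{1+\delta},
$$

and define a smooth function $\varphi$ on $[0,1]$ by $\varphi\big(\int_0^u\rho\big)=\cos\pi u$. Then

$$
\int_0^1\varphi^j(\varphi')^2=\pi^2\int_0^1\frac{\cos^j(\pi u)\sin^2(\pi u)}{\rho(u)}\,du.
$$

For $j=1$ this vanishes by symmetry. For $j=0$ and $j=2$ it tends to $\pi^2/2$ and $\pi^2/4$ as $\delta\to0$, by dominated convergence. We can therefore fix $\delta$ so that $\int(\varphi')^2<2s_0\|\varphi\varphi'\|_2$.

Put $\kappa=s_0/\|\varphi\varphi'\|_2$ and $X=\exp(\kappa\varphi^2/2)$. Then $J(X)=s_0^2$, and

$$
\begin{aligned}
J\big(X(1+\eta\varphi)\big)&=\int_0^1\Big(\kappa\varphi\varphi'+\frac{\eta\varphi'}{1+\eta\varphi}\Big)^2\\
&=s_0^2+\eta^2\Big(\int_0^1(\varphi')^2-2s_0\|\varphi\varphi'\|_2\Big)+O(|\eta|^3).
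\end{aligned}
$$

For a small fixed $\eta>0$, the positive functions $X^\pm=X(1\pm\eta\varphi)$ thus satisfy $J(X^\pm)<J(X)<s^2$. Their average is $X$.

The points $\sigma_t=\Lambda^{-2}\sum_{j<t}R_j^{-2}$ partition $[0,1]$ with mesh $(\Lambda R_*)^{-2}$. For fixed smooth positive $Y$, the path $x_t=Y(\sigma_t)$ satisfies

$$
\Lambda^2F(x)=\sum_t\frac{\big(Y(\sigma_{t+1})/Y(\sigma_t)-1\big)^2}{\sigma_{t+1}-\sigma_t}=J(Y)+O\big((\Lambda R_*)^{-2}\big).
$$

Applying this to $X^-$, $X^+$ and $X$ proves the inequalities. After normalization, the average path is still a convex combination of the other two, which gives the second assertion. In the logarithmic case take $\sigma_t=t/T$, for which $TF(x)=J(Y)+O(1/T)$. $\square$

### 3.2. A second-order bound for both measurements

**Proposition 3.** *For $\alpha=1,2$, every portfolio satisfies*

$$
|E_\alpha-\hat E_\alpha|\le\frac{T}{2R_*}E_\alpha\hat E_\alpha. \tag{11}
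$$

*In particular, if $\hat E_\alpha=\epsilon<2R_*/T$, then $E_\alpha\le\epsilon+T\epsilon^2/(2R_*-T\epsilon)$. The same holds with $E_\alpha$ and $\hat E_\alpha$ interchanged.*

**Proof.** Normalize the portfolio. Then $\hat a_t=x_ta_t$, and

$$
|x_t-1|\le\frac{|x_t-x_0|+|x_t-x_T|}2\le\frac12\sum_j|x_{j+1}-x_j|\le\frac{T\hat E_1}{2R_*}\le\frac{T\hat E_\alpha}{2R_*}.
$$

Hence $|\hat a_t-a_t|\le|a_t|\,T\hat E_\alpha/(2R_*)$. Minkowski's inequality gives (11), and the other claims follow by rearranging it. $\square$

**Corollary 2.** *Let $E_\alpha^*$ be the minimum of $E_\alpha$ subject to (3), and let $\hat y$ solve $(P_\alpha)$. If $TE_\alpha^*<R_*$, then*

$$
E_\alpha(\hat y)\le \frac{E_\alpha^*}{1-TE_\alpha^*/R_*}.
$$

**Proof.** The functions $E_\alpha$ and $\hat E_\alpha$ vanish together, which settles the case $E_\alpha^*=0$. Otherwise (11) reads $|1/E_\alpha-1/\hat E_\alpha|\le T/(2R_*)$. Applying it at $\hat y$ and at a true minimizer gives $1/E_\alpha(\hat y)\ge1/E_\alpha^*-T/R_*$. $\square$

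**Remark 1.** The approximation of [8] has no second-order bound. Let $I(t)$ alternate between $1$ and $1+A$. Take $\gamma=0$, $C=I(T)$ and $v(t)=I(t)+\eta(T-t)$ with $\eta>0$. Then $\bar v=I$, $\epsilon_2=0$, and the approximate residuals are $-\eta/I(t)$. The true residuals are $a_t=-\eta\big(1+(T-t)r_I(t)\big)/v(t)$. Since $|r_I(t)|\ge A/(1+A)$ and $E_2\ge E_1$,

$$
\liminf_{\eta\to0}\frac{E_\alpha}{\bar E_\alpha}\ge\frac{A(T+1)}{2(1+A)^2}-1.
$$

In contrast, (11) gives $E_\alpha/\hat E_\alpha\to1$.

For the mean absolute error, some second-order loss is unavoidable.

**Proposition 4.** *Let $T\ge2$, $R>0$ and $0<b<1$, and put $V_b=\sum_t b/(T-tb)$. There is a market with $R_t\equiv R$, in which every asset has $E_1=Rb/T$, with the following property. If $\mathcal G\ge0$ is quasiconvex on the normalized portfolios and satisfies $|E_1-\mathcal G|\le kE_1\mathcal G$ there, then*

$$
k\ge\frac T{2R}\Big(\frac1b-\frac1{V_b}\Big)\ge\frac{T-1}{4R}.
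$$

**Proof.** For $i=1,\dots,T$, let asset $i$ have path $1$ for $t<i$ and $1-b$ for $t\ge i$. The equal mixture has path $1-tb/T$ and error $E_1=RV_b/T$. At all these portfolios, after normalization, $\mathcal G>0$ and $|1/E_1-1/\mathcal G|\le k$. By quasiconvexity, $\mathcal G$ at the mixture is at most its largest value at an asset. Hence

$$
\frac{T}{RV_b}\ge\frac{T}{Rb}-2k.
$$

This is the first inequality. Jensen's inequality gives $V_b\ge b\big/\big(1-\frac{b(T-1)}{2T}\big)$, which yields the second. $\square$

As $b\to1$, the lower bound tends to $\frac T{2R}\big(1-(\sum_{j=1}^T1/j)^{-1}\big)$. So for $\alpha=1$ the coefficient in (11) is asymptotically optimal as $T\to\infty$. Taking $b$ small shows that it remains optimal within a factor $2T/(T-1)$ when only small errors are considered.

### 3.3. The best approximation for the logarithmic mean absolute error

For $V\ge0$, let $\mathcal K_V$ be the set of positive paths for which there exist $u_t,w_t\ge0$ with

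$$
|x_{t+1}-x_t|+u_t+w_t\le2e^{V/2}\sqrt{u_tw_t}\qquad(0\le t<T), \tag{12}
$$

$$
\sum_{j\ge t}u_j+\sum_{j<t}w_j\le x_t\qquad(0\le t\le T). \tag{13}
$$

These are second-order cone constraints, and $\mathcal K_V$ increases with $V$. Thus $\Gamma(x)=\inf\{V:x\in\mathcal K_V\}$ is quasiconvex. Define

$$
\Phi(V)=2\sqrt{e^V-1}\,\arctan\sqrt{e^V-1}-V.
$$

This function is continuous and increasing, and $\Phi(V)=V+V^2/3+O(V^3)$ as $V\to0$.

**Proposition 5.** *Every portfolio satisfies $\Gamma\le TL_1\le\Phi(\Gamma)$. Conversely, let $\Psi$ be nondecreasing. Suppose that for every $T$ and every market, some quasiconvex $\mathcal G\ge0$ on the normalized portfolios satisfies $\mathcal G\le TL_1\le\Psi(\mathcal G)$. Then $\Psi(V)\ge\Phi(V)$ for all $V>0$.*

**Proof.** *Step 1: the lower bound.* For $s\le t$, put

$$
p_{s,t}=\sqrt{x_sx_t}\,\exp\Big(\frac12\sum_{j=s}^{t-1}|d_j|\Big)=x_s\exp\Big(\sum_{j=s}^{t-1}\max\{d_j,0\}\Big)\ge\max\{x_s,x_t\}.
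$$

If $j\ge s$ and $d_j>0$, then $x_{j+1}-x_j\le p_{s,j}(e^{d_j}-1)=p_{s,j+1}-p_{s,j}$. The upward moves between $s$ and $t$ therefore total at most $p_{s,t}-x_s$, so

$$
\sum_{j=s}^{t-1}|x_{j+1}-x_j|\le2p_{s,t}-x_s-x_t. \tag{14}
$$

Let $V=TL_1$. If $V=0$, take $u=w=0$. Otherwise put $D=2p_{0,T}-x_0-x_T>0$ and

$$
u_t=\frac{x_0|x_{t+1}-x_t|}D,\qquad w_t=\frac{x_T|x_{t+1}-x_t|}D.
$$

Then (12) holds with equality. By (14) and the identity $p_{0,t}p_{t,T}=x_tp_{0,T}$,

$$
\begin{aligned}
D\Big(x_t-\sum_{j\ge t}u_j-\sum_{j<t}w_j\Big)
&\ge Dx_t-x_0(2p_{t,T}-x_t-x_T)-x_T(2p_{0,t}-x_0-x_t)\\
&=2(p_{0,t}-x_0)(p_{t,T}-x_T)\ge0.
\end{aligned}
$$

Hence $x\in\mathcal K_V$.

*Step 2: the upper bound.* Let $x\in\mathcal K_V$. For $\theta\in[0,1]$, let $\lambda=\lambda(\theta)\ge0$ solve $(1+\lambda\theta)(1+\lambda(1-\theta))=e^V$. The arithmetic–geometric mean inequality gives, for $u,w\ge0$,

$$
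2e^{V/2}\sqrt{uw}-u-w\le\lambda(\theta)\big(\theta u+(1-\theta)w\big), \tag{15}
$$

with equality when $(1+\lambda\theta)u=(1+\lambda(1-\theta))w$.

If all $u_t,w_t$ vanish, then $x$ is constant and $L_1=0$. Otherwise (12) gives $u_tw_t>0$ for some $t$. Interpolate $x_t$, $U_t=\sum_{j\ge t}u_j$ and $W_t=\sum_{j<t}w_j$ linearly on $[0,T]$. Then $0<U+W\le x$, and $\theta=W/(U+W)$ runs from $0$ to $1$. On $(t,t+1)$,

$$
\theta'=\frac{\theta u_t+(1-\theta)w_t}{U+W}.
$$

By (12) and (15), $|x'|/x\le\lambda(\theta)\theta'$. Integration gives $TL_1\le\int_0^1\lambda(\theta)\,d\theta$.

To evaluate the integral, put $Y=e^V-1$, so that $\lambda+\theta(1-\theta)\lambda^2=Y$. Then

$$
\frac{d}{dY}\int_0^1\lambda\,d\theta=\int_0^1\frac{d\theta}{\sqrt{1+4\theta(1-\theta)Y}}=\frac{\arctan\sqrt Y}{\sqrt Y}.
$$

Hence $\int_0^1\lambda\,d\theta=2\sqrt Y\arctan\sqrt Y-\log(1+Y)=\Phi(V)$. Letting $V$ decrease to $\Gamma(x)$ proves the upper bound.

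*Step 3: optimality.* Fix $V>0$. Define functions $u,w,Z$ of $\theta\in[0,1]$ by

$$
(1+\lambda\theta)u=(1+\lambda(1-\theta))w,\qquad \theta u+(1-\theta)w=Z,\qquad Z'=w-u,\qquad Z(0)=1.
$$

The first two equations make $u$ and $w$ smooth positive multiples of $Z$. The third is then a homogeneous linear differential equation, so all three functions are smooth and positive. We have $(\theta Z)'=w$ and $((1-\theta)Z)'=-u$. Therefore

$$
Z(\theta)=\int_\theta^1u+\int_0^\theta w.
$$

Take $n$ assets and $T=2n$. With $u,w$ evaluated at $\theta_i=i/n$, give asset $i$ the path

$$
\frac un\quad(t\le2i-2),\qquad \frac{e^{V/2}\sqrt{uw}}n\quad(t=2i-1),\qquad \frac wn\quad(t\ge2i).
$$

Since $e^{-V}\le u/w\le e^V$, the middle value is the largest, and each asset has $TL_1=V$.

Now hold one unit of each asset. At times $2i-2$, $2i-1$ and $2i$, this portfolio has path $Z(\theta_i)+O(1/n)$, uniformly in $i$. By equality in (15), its two moves there have total size $\lambda(\theta_i)Z(\theta_i)/n$. Thus

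$$
TL_1=\frac1n\sum_{i=1}^n\lambda(\theta_i)+O(1/n)\longrightarrow\Phi(V).
$$

Each normalized asset has $\mathcal G\le V$, so the normalized portfolio does too. Hence its $TL_1$ is at most $\Psi(V)$, and $\Phi(V)\le\Psi(V)$. $\square$

Consequently, for any $V\ge T\min L_1$, the mixed-integer second-order cone system (3), (12), (13) is feasible, and each of its solutions has $TL_1\le\Phi(V)$.

## 4. Consequences for a hybrid method

The method of [8] searches over asset sets heuristically and solves an approximate convex program for each set. Proposition 1 gives optimality certificates for the true objective.

**Corollary 3.** *Let $\mathcal Y$ be a compact set of normalized portfolios, and let $y^0\in\mathcal Y$ satisfy $D=q^2-F(y^0)>0$. Put $\beta=\max_{y\in\mathcal Y}\nabla F(y^0)^\top(y^0-y)$. Then*

$$
\min_{\mathcal Y}F\ge q^2-De^{\beta/D}.
$$

*In particular, $y^0$ is a global minimizer on $\mathcal Y$ if $\beta=0$.*

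**Proof.** Convexity gives $H(y)\ge H(y^0)-\beta/D$ on $\mathcal Y$. If $F(y)<q^2$, this rearranges to the stated bound. If $F(y)\ge q^2$, the bound is immediate. $\square$

For a fixed asset set, (7) defines a polytope. Every first-order stationary point of $F$ on it that lies below the threshold is therefore globally optimal for that set. If $\mathcal Y$ is the whole feasible set, one mixed-integer linear program computes $\beta$ and gives a lower bound on the true optimum. The tangent planes of $H$ are also valid cuts for outer approximation [6]. The combinatorial difficulty of selecting the assets remains.

## 5. Numerical scale of the threshold

We report no new experiments, but the threshold can be compared with Table 4 of [8]. There $T=145$, and the reported error is $E_2/\sqrt T$. The in-sample entries for $\gamma=0.0025$ and $0.005$ correspond to values of $TE_2$ from about $0.90$ to $1.77$.

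Corollary 1 requires $TE_2<q\sqrt T$. For the illustrative values $\Lambda=\sqrt{145}$ and $R_*=0.85$, equation (5) gives $q\sqrt T\approx1.39$. With these values, several of the reported instances lie below the threshold and others lie above it.

## 6. Conclusions

For long-only buy-and-hold portfolios, the mean square tracking problem has an exact mixed-integer convex formulation whenever its optimal error is below an explicit and asymptotically sharp threshold. For both measurements, the first-order bound (1) can be replaced by the second-order bound (11), using models of the same type as before. For the logarithmic mean absolute error, $\Phi$ is the best approximation bound that is uniform in $T$. We have not determined the largest convexity threshold for each fixed $T$, or the best small-error coefficient for the mean absolute error of simple returns.

## References

[1] M. Avriel, W. E. Diewert, S. Schaible and I. Zang, *Generalized Concavity*, Plenum Press, New York, 1988.

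[2] J. E. Beasley, N. Meade and T.-J. Chang, An evolutionary heuristic for the index tracking problem, *European Journal of Operational Research*, 148 (2003), 621–643.

[3] N. A. Canakgoz and J. E. Beasley, Mixed-integer programming approaches for index tracking and enhanced indexation, *European Journal of Operational Research*, 196 (2009), 384–399.

[4] A. Charnes and W. W. Cooper, Programming with linear fractional functionals, *Naval Research Logistics Quarterly*, 9 (1962), 181–186.

[5] V. Dhingra, A. Sharma and A. Goel, A comprehensive review and analysis of different modeling approaches for financial index tracking problem, arXiv:2601.03927, 2026.

[6] M. A. Duran and I. E. Grossmann, An outer-approximation algorithm for a class of mixed-integer nonlinear programs, *Mathematical Programming*, 36 (1986), 307–339.

[7] G. Guastaroba and M. G. Speranza, Kernel Search: An application to the index tracking problem, *European Journal of Operational Research*, 217 (2012), 54–68.

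[8] Y. Li, X. Yang, S. Zhu and D.-H. Li, A hybrid approach for index tracking with practical constraints, *Journal of Industrial and Management Optimization*, 10 (2014), 905–927.

[9] B. T. Polyak, Convexity of nonlinear image of a small ball with applications to optimization, *Set-Valued Analysis*, 9 (2001), 159–168.

[10] D. Ramezani, M. Abouei Ardakan and M. Dehghani Ahmadabad, A novel robust mixed integer linear programming model for index tracking problem under no rebalancing: heuristic optimization approach, arXiv:2607.09556, 2026.

[11] R. Ruiz-Torrubiano and A. Suárez, A hybrid optimization approach to index tracking, *Annals of Operations Research*, 166 (2009), 57–71.

[12] O. Strub and P. Baumann, Optimal construction and rebalancing of index-tracking portfolios, *European Journal of Operational Research*, 264 (2018), 370–387.

[13] A. Weber and G. Reissig, Classical and strong convexity of sublevel sets and application to attainable sets of nonlinear systems, arXiv:1311.4989, 2014.
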